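\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\nm}{\mathrel{|}\joinrel\sim}
\newcommand{\Th}{\mathit{Th}}
\newcommand{\Defeat}{\textsl{Defeat}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{On critical loops and cumulativity in finite defeasible theories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reasoner is cumulative if storing a conclusion as a fact changes none of
its conclusions. For his argument system with undercutting rules and
preferences on last rules, Roos states that cumulativity holds in the absence
of odd loops. We show that this hypothesis forbids every defeat of a rule
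occurring in an argument if redundant arguments are counted, and that it is
insufficient if they are not. \emph{Which loops, then, must be excluded}?

We consider theories with finitely many rules, consistent premises and a
strict partial preference order, and define \emph{critical loops} in a graph
on the rules. We prove (\textit{i}) that a theory without critical loops has an
extension, and keeps exactly the same extensions when any set of its
propositional beliefs is added to the premises, and (\textit{ii}) that the
condition is exact for the graph: if there is a critical loop, some theory
whose graph maps into the given one has no extension or violates Cautious
Monotony. The condition admits many odd loops. It covers the finite case of
Turner's theorem on order-consistent logic programs, normal default theories
in which no rule shares a conflict with a rule on which it depends, and
prerequisite-free normal defaults under an interval order.

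\medskip\noindent
\emph{Key words:} argumentation, defeasible rules, cumulativity, default logic.
\end{abstract}

\section{Introduction}
An argument system justifies a proposition by a tree of defeasible rules, and
settles disagreements by defeating some of these trees (Pollock 1987; Dung
1995). Someone who uses such a system will want to store a conclusion and to
treat it as a fact from then on. Gabbay (1985) formulated the two properties
that make this safe. \emph{Cut} says that no conclusion is gained, and
\emph{Cautious Monotony} says that none is lost. Together they are known as
\emph{cumulativity} (Makinson 1989; Kraus et al.\ 1990).

In the argument system of Roos (2000, 2022), an inconsistency is resolved by
undercutting a least preferred last rule of the argument for it. His closure
theorem (Roos 2022, Theorem 3) states Reflexivity, Deduction and Cut, and it
states Cautious Monotony for theories in which no odd number of arguments
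defeat each other in a circle. This leads to a first question. \emph{Does the
absence of odd loops make it safe to store a conclusion}?

Take the fact $a$ and two unrelated disputes, each decided by a preference:
\[ (a\leadsto p)\succ(a\leadsto\neg p),\qquad
   (a\leadsto q)\succ(a\leadsto\neg q). \]
We conclude $p$ and $q$, and therefore $p\leftrightarrow q$. Now store
$p\leftrightarrow q$. The rule for $\neg q$ then contradicts the rule for $p$,
and no preference protects the latter. The same holds with $p$ and $q$
exchanged. So the two weak rules together defeat the two strong ones, and the
belief in $p$ is lost. There is no odd loop here unless we count arguments
with redundant parts. If we do count those, we find an odd loop whenever an
argument defeats a rule that occurs in an argument.

On the other hand, many odd loops do no harm. The rules $a\leadsto x$,
$a\leadsto y$ and $a\leadsto\neg(x\wedge y)$ produce one, since any two of them
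defeat the third. Yet reasoning with such rules is cumulative (Dix 1992;
Makinson 1994). This leads to a second question. \emph{Which loops must be
excluded to guarantee cumulativity}?

We answer this question for finitely many rules and consistent premises. We
record in a graph which rules support, undercut and contradict which others,
and we single out the \emph{critical loops} of this graph. Without them, the
theory has an extension, and storing any set of beliefs leaves the extensions
unchanged. With one, some theory that follows the same graph, possibly with
several copies of a rule, has no extension or violates Cautious Monotony. The
closest earlier result is that of Turner (2001) on adding an atom to a logic
program without odd loops. In the finite case, we extend it to arbitrary
propositional beliefs, conflicts of any size, partial preferences, and odd loops
that are not critical.

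Section 2 recalls the argument system. Section 3 examines the hypothesis that
there are no odd loops, and Section 4 introduces critical loops. Section 5
presents the closure theorem, its converse and three special cases. Related
work is the subject of Section 6, and Section 7 concludes.

\section{The argument system}
Let $L$ be a propositional language with infinitely many atoms. A
\emph{defeasible theory} $T=\langle\Sigma,D,\succ\rangle$ consists of premises
$\Sigma\subseteq L$, a set of rules $D$ and a strict partial order $\succ$ on
$D$. \emph{Throughout, $D$ is finite and $\Sigma$ is consistent.} We write
$T+\Phi$ for $\langle\Sigma\cup\Phi,D,\succ\rangle$.

A rule $r$ has the form $\alpha_r\leadsto\beta_r$ with $\alpha_r\in L$. It is
\emph{ordinary} if $\beta_r\in L$. Otherwise $\beta_r=\neg s$ for some $s\in D$,
and $r$ is an \emph{undercutter} of $s$. Since rules are finite expressions,
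the relation `is an undercutter of' has no cycles. Let $O$ be the set of
ordinary rules. For $S\subseteq O$ we put
$[S]=\Sigma\cup\{\beta_r\mid r\in S\}$, and we call $S$ \emph{consistent} if
$[S]$ is. The deductive closure of $[S]$ in $L$ is written $\Th[S]$.

\begin{definition}[after Roos 2022]
Arguments are formed as follows.
\begin{itemize}
\item A premise $\psi$ has the argument $\{\langle\emptyset,\psi\rangle\}$.
\item The union of arguments for $\varphi_1,\dots,\varphi_n$, $n\ge0$, is an
argument for each proposition of $L$ that follows from the $\varphi_i$ in $L$.
\item If $A$ is an argument for $\alpha_r$, then $\{\langle A,r\rangle\}$ is an
argument for $\beta_r$.
\end{itemize}
The \emph{last rules} of $A$ are the rules $r$ with some
$\langle A',r\rangle\in A$. Let $A_\perp$ be a minimal argument for $\perp$,
let $\langle A,r\rangle\in A_\perp$, and let $r$ be preferred to no last rule
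of $A_\perp$. Then $(A_\perp\setminus\{\langle A,r\rangle\})\cup A$ also counts
as an argument for $\neg r$. An argument for $\neg r$ \emph{defeats} $r$.

$\Defeat(\Omega)$ is the set of rules defeated by an argument that uses no rule
of $\Omega$. If $\Omega=\Defeat(\Omega)$, the conclusions of the arguments that
use no rule of $\Omega$ form an \emph{extension}.\footnote{The fixed points
stay the same if $A_\perp$ need not be minimal, or if negated rules may be
deduced from an inconsistency. The proof of Proposition \ref{gen} applies to
these variants too.}
\end{definition}

The \emph{belief set} $B$ consists of the propositions of $L$ that belong to
every extension. We write $\Sigma\nm\varphi$ for $\varphi\in B$.

It will be convenient to describe an extension by the ordinary rules that it
applies. Let $E\subseteq L$. By recursion, a rule $r$ is \emph{undercut in} $E$
if one of its undercutters is enabled in $E$, and $r$ is \emph{enabled in} $E$
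if $\alpha_r\in E$ and $r$ is not undercut in $E$. A set $V\subseteq O$ is
\emph{grounded} if it has an enumeration $v_1,\dots,v_n$, called a
\emph{grounding order}, with $[\{v_1,\dots,v_{i-1}\}]\vdash\alpha_{v_i}$ for all
$i$. The set $V$ \emph{refutes} $r\in O$ if
$\{s\in V\mid r\not\succ s\}\cup\{r\}$ is inconsistent.

\begin{definition}\label{gendef}
A set $V\subseteq O$ is a \emph{generating set} if
\begin{enumerate}
\item $V$ is consistent and grounded;
\item every rule of $V$ is enabled in $\Th[V]$;
\item every rule of $O\setminus V$ that is enabled in $\Th[V]$ is refuted
by $V$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{gen}
The extensions are the sets $\Th[V]\cup\{\neg r\mid r\in\Omega\}$, where $V$ is
a generating set, and $\Omega$ consists of the rules undercut in $\Th[V]$ and
the rules $r\in O\setminus V$ with $\alpha_r\in\Th[V]$.
\end{proposition}

All proofs are given in Appendix A.

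\section{Odd loops}
An \emph{odd loop} in the sense of Roos is a cyclic sequence of an odd number of
arguments, each of which uses a rule defeated by the next. The definition
allows an argument to carry along rules that it does not need. This makes the
absence of odd loops a very strong demand.

\begin{proposition}\label{literal}
If there is no odd loop among all arguments, then no argument defeats a rule
that occurs in an argument.
\end{proposition}

In that case, the ordinary rules occurring in arguments are consistent, and
they form the only generating set. The other rules have no influence on the
beliefs, before or after beliefs are stored. Read in this way, the closure
theorem gives Cautious Monotony only when nothing is in dispute.

The natural remedy is to count only \emph{irredundant} arguments. An argument
defeating $r$ is irredundant if no argument defeating $r$ uses a proper subset
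of its rules. These arguments suffice to determine $\Defeat$. With this
reading, however, Cautious Monotony can fail in the absence of odd loops.

\begin{example}\label{twotwo}
Let $\Sigma=\{a\}$, and let $D$ consist of
\[ r_1=a\leadsto p,\quad s_1=a\leadsto\neg p,\quad
   r_2=a\leadsto q,\quad s_2=a\leadsto\neg q. \]
The only preferences are $r_1\succ s_1$ and $r_2\succ s_2$. An irredundant
argument uses just one rule $r_i$ and defeats $s_i$, so there is no loop at
all. The only generating set is $\{r_1,r_2\}$. Hence $\Sigma\nm p$ and
$\Sigma\nm p\leftrightarrow q$.

After $p\leftrightarrow q$ is added, $\{s_2\}$ refutes $r_1$ and $\{s_1\}$
refutes $r_2$. Therefore $\{s_1,s_2\}$ is a generating set, and $p$ is no longer
believed. The enlarged theory has no odd loop of irredundant arguments either,
since all its defeats run between $\{r_1,r_2\}$ and $\{s_1,s_2\}$.
\end{example}

The proof in (Roos 2022) replaces the stored belief by an argument for it.
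Here this turns a minimal inconsistency with last rules $r_1,s_2$ into a
redundant one with last rules $r_1,r_2,s_2$.

\section{Critical loops}
We now describe how rules interact. A \emph{conflict} is a minimal
inconsistent subset of $O$. Two different rules in a common conflict are
\emph{rivals}. Rivals are \emph{tied} if neither is preferred to the other. A
\emph{contender} is a rule with a rival that is not preferred to it.

A \emph{support} of a rule $r\in D$ is a minimal consistent set $S\subseteq O$
with $[S]\vdash\alpha_r$. The rule $r$ is \emph{unconditional} if
$\Sigma\vdash\alpha_r$, and \emph{conditional} otherwise.

\begin{definition}
The \emph{rule graph} of $T$ has the nodes $D$ and three kinds of arcs
$s\to r$:
\begin{itemize}
\item a \emph{support arc} if $s$ belongs to a support of $r$;
\item an \emph{undercutting arc} if $s$ is an undercutter of $r$;
\item an \emph{overruling arc} if $s$ and $r$ are rivals and $s\succ r$.
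\end{itemize}
The graph also records $\succ$, the pairs of rivals, and which rules are
ordinary and which are conditional. Undercutting and overruling arcs are
\emph{negative}. A \emph{walk} is a sequence of zero or more consecutive arcs,
with repetitions allowed. It is \emph{odd} or \emph{even} according to its
number of negative arcs.
\end{definition}

Example \ref{twotwo} shows that the cycles of this graph do not tell the whole
story. If $\neg\beta_t$ is believed, then so is $\beta_t\to\chi$ for every
$\chi$. Once stored, such a belief allows the rule $t$ to supply any missing
antecedent, or to refute any ordinary rule not preferred to $t$. If this removes
the reason for rejecting $t$, then $t$ can sustain itself. The second part of
the next definition describes these situations.

\begin{definition}\label{critical}
A \emph{plain loop} is an odd closed walk, or an even walk whose two ends are
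tied.

A \emph{chain} is a walk that ends in a contender or ends with an overruling
arc. A chain with first rule $r$ is \emph{exposed to} a rule $t$ if
\begin{itemize}
\item the chain is even and $r$ is conditional, or
\item the chain is odd, $r$ is ordinary and $r\not\succ t$.
\end{itemize}
A \emph{hidden loop} is a cyclic sequence of one or more chains such that each
is exposed to the end of the preceding one, and at least one contains a
negative arc.

A \emph{critical loop} is a plain loop or a hidden loop.
\end{definition}

If we regard a tie as a negative step in either direction, a plain loop is an
odd cycle of steps with at most one tie. Odd cycles with two or more ties are
not excluded as such.

\begin{example}
In Example \ref{twotwo}, the chains $r_1\to s_1$ and $r_2\to s_2$ form a hidden
loop. Each of the following two theories, with $\Sigma=\{a\}$, has a hidden loop
consisting of a single chain.

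First, take $r=a\leadsto p$, $t=a\leadsto q$, $s=a\leadsto\neg q$ and
$u=p\leadsto\neg t$, without preferences. The odd chain $r\to u\to t$ is exposed
to $t$. The only generating set is $\{r,s\}$. Storing the belief
$\neg(p\wedge q)$ creates the generating set $\{t\}$.

Second, take $r=a\leadsto p$, $t=a\leadsto\neg p$ and $u=z\leadsto\neg r$, with
$r\succ t$. The even chain $u\to r\to t$ is exposed to $t$. The only generating
set is $\{r\}$. Storing the belief $p\vee z$ creates the generating set $\{t\}$.
\end{example}

Given the rule graph, critical loops can be detected in time $O(|D|^3)$; see
Appendix B. Determining the graph itself requires propositional reasoning.

\section{Properties}
\subsubsection*{Closure properties}
The closure properties of a theory $T$ that concern us are the following.
\begin{description}
\item[\it Reflexivity] If $\varphi\in\Sigma$, then $\Sigma\nm\varphi$.
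\item[\it Deduction] If $\Sigma\vdash\varphi$, then $\Sigma\nm\varphi$.
\item[\it Cut] If $\Sigma\nm\varphi$ and $\Sigma\cup\{\varphi\}\nm\psi$, then
$\Sigma\nm\psi$.
\item[\it Cautious Monotony] If $\Sigma\nm\varphi$ and $\Sigma\nm\psi$, then
$\Sigma\cup\{\varphi\}\nm\psi$.
\end{description}
Our main result preserves each extension, and not only the belief set.

\begin{theorem}\label{main}
Let $T$ have finitely many rules, consistent premises and no critical loop.
Then $T$ has an extension, and for every $\Phi\subseteq B$ the theories $T$ and
$T+\Phi$ have the same extensions. In particular, $T$ and each of these theories
$T+\Phi$ satisfy Reflexivity, Deduction, Cut and Cautious Monotony.
\end{theorem}

The hypothesis concerns $T$ alone. The stored beliefs may create new supports,
conflicts and loops. The situation of Proposition \ref{literal} is a special
case: once the rules without influence are dropped, no rivals and no negative
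arcs remain.

\begin{example}
Let $\Sigma=\{a\}$, and let $D$ consist of
\[ \begin{array}{lll}
r_1=a\leadsto p, & r_2=a\leadsto\neg p, & r_3=p\leadsto x,\\
r_4=p\leadsto y, & r_5=p\leadsto\neg(x\wedge y), & r_6=x\leadsto v,\\
r_7=y\leadsto w, & u_1=v\leadsto\neg r_7, & u_2=w\leadsto\neg r_6,
\end{array} \]
where $r_1$ is preferred to $r_2,\dots,r_5$. The conflict $\{r_3,r_4,r_5\}$
gives an odd loop of irredundant arguments.

The only cycle of the rule graph, $r_6\to u_1\to r_7\to u_2\to r_6$, is even,
and no walk joins tied rules. The only chain with a negative arc is
$r_1\to r_2$. Among the ends of chains, it is exposed only to $r_1$, and the
only chain ending in $r_1$ is exposed to no rule. So there is no critical loop.
The theory has four extensions, and all of them contain $v\vee w$. This belief
can be stored safely, although no argument for it is valid in all four.
\end{example}

\subsubsection*{Exactness}
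A critical loop need not harm an individual theory. With the rules
$r=z\leadsto p$ and $p\leadsto\neg r$ and no premises, for instance, only
tautologies are believed. We therefore ask what the graph guarantees for all
theories that follow it. We allow a rule to be represented several times, as
happens when a rule with variables is replaced by its instances.

\begin{definition}
A theory $\langle\Sigma',D',\succ'\rangle$ is an \emph{unfolding} of $T$ if there
is a map $h:D'\to D$ such that
\begin{itemize}
\item $r\succ's$ if and only if $h(r)\succ h(s)$;
\item $h$ maps ordinary rules, undercutters and conditional rules to rules of
the same kind;
\item $h$ preserves support arcs, undercutting arcs and pairs of rivals.
\end{itemize}
\end{definition}

Every theory is an unfolding of itself.

\begin{theorem}\label{exact}
For a theory $T$ with finitely many rules and consistent premises, the
following are equivalent.
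\begin{enumerate}
\item $T$ has no critical loop.
\item Every unfolding of $T$ has an extension, and keeps the same extensions
when any set of its beliefs is added to its premises.
\item Every unfolding of $T$ has an extension and satisfies Cautious Monotony.
\end{enumerate}
\end{theorem}

So the theories without critical loops form the largest class that is closed
under unfolding and guarantees both an extension and Cautious Monotony.

\subsubsection*{Logic programs and default logic}
A finite strict partial order is an \emph{interval order} if the sets
$\{s\mid r\succ s\}$ are linearly ordered by inclusion (Fishburn 1970). The
empty order, total orders and rankings into levels are examples.

\begin{corollary}\label{cases}
Let $T$ have finitely many rules and consistent premises. The conclusion of
Theorem \ref{main} holds in each of the following cases.
\begin{enumerate}
\item $O$ is consistent, and the rule graph has no odd closed walk.
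\item There are no undercutters and no preferences, and no walk of support arcs
leads from a rule to one of its rivals.
\item All rules are ordinary and unconditional, and $\succ$ is an interval
order.
\end{enumerate}
Every finite strict partial order that is not an interval order is the
preference order of a theory with ordinary, unconditional rules that violates
Cautious Monotony.
\end{corollary}

The first case contains the finite order-consistent logic programs. Translate
the clause
$h\leftarrow b_1,\dots,b_m,\mathit{not}\,c_1,\dots,\mathit{not}\,c_n$ into the
rule $r=b_1\wedge\dots\wedge b_m\leadsto h$ and the undercutters
$c_j\leadsto\neg r$, using extra conjuncts $\top$ to keep different clauses
apart. The answer sets are then the sets of consequents of the generating sets.

In the second case, the generating sets are the sets of generating defaults of
a normal default theory in the sense of Reiter (1980). Makinson's (1989)
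counterexample to Cautious Monotony consists of the rules $\top\leadsto p$ and
$p\vee q\leadsto\neg p$, the first of which supports its own rival. The
corollary shows that every finite normal counterexample contains a rule that
supports one of its rivals, directly or through other rules.

\section{Related work}
Earlier work on cumulativity falls roughly into three groups: work that
restricts the theories, work that changes the logic, and work that tests the
property in argument systems.

Turner (2001) belongs to the first group. He proves that an order-consistent
normal logic program keeps its answer sets when an atom belonging to all of
them is added as a fact. Fages (1994) had shown that such programs have answer
sets. Turner splits the program into signed components (Lifschitz \& Turner
1994) and uses a result of Dung (1992) on signed programs. Lemma \ref{rest} and
the last step of our proof of Theorem \ref{main} adapt this method. The
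preceding steps deal with conflicts and preferences, which normal programs do
not have. Turner's theorem also covers infinite programs, and ours does not.

Normal defaults without prerequisites are known to be cumulative (Dix 1992;
Makinson 1994). So is reasoning with the preferred subtheories of a ranked set
of formulas (Brewka 1989; Benferhat et al.\ 1993). For finite sets, both results
are instances of the third case of Corollary \ref{cases}. The generating sets in
that case are close to the Pareto-optimal repairs of Staworko et al.\ (2012).
The greedy construction in Lemma \ref{guards} follows that of preferred
subtheories, and Lemma \ref{core} is a version of Reiter's (1980)
semi-monotonicity. The idea of tolerating odd cycles with two ties comes from
Duchet (1980), who proves that a finite digraph has a kernel if each of its odd
cycles has two reversible arcs.

Brewka (1991) and Giordano and Martelli (1994) belong to the second group. They
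obtain cumulative variants of default logic by recording the assumptions on
which a conclusion rests. Here, the semantics is left as it is, and a stored
belief is an ordinary premise.

In the third group, \v{C}yras and Toni (2015, 2016) study Cut and Cautious
Monotony for several semantics of assumption-based argumentation, without and
with preferences. They ask which semantics have these properties, whereas we fix
the semantics and ask which graphs guarantee them. The argument system used
here, and the properties Reflexivity, Deduction and Cut for it, are due to Roos
(2000, 2022).

\section{Conclusion}
Among irredundant arguments, the absence of odd loops is neither sufficient nor
necessary for Cautious Monotony. A stored belief can close a loop that the
arguments do not show, while odd loops with several ties can be harmless.

For finitely many rules and consistent premises, critical loops account for
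both effects. Their absence guarantees that extensions exist and that storing
beliefs does not change them. No larger class closed under unfolding gives this
guarantee. Infinite sets of rules, partial status assignments and reasoning by
cases have not been considered.

\section*{Appendix A}
We say that a rule lies at \emph{depth} $0$ above itself, and that an
undercutter of a rule at depth $d$ above $r$ lies at depth $d+1$ above $r$.

\medskip\noindent
\textbf{Proposition \ref{gen}.} \emph{The extensions are the sets
$\Th[V]\cup\{\neg r\mid r\in\Omega\}$, where $V$ is a generating set, and
$\Omega$ consists of the rules undercut in $\Th[V]$ and the rules
$r\in O\setminus V$ with $\alpha_r\in\Th[V]$.}

\begin{proof}
For $\Omega\subseteq D$, let $V_\Omega$ be the least set that contains every
$r\in O\setminus\Omega$ with $[V_\Omega]\vdash\alpha_r$, and let
$E=\Th[V_\Omega]$. The set $V_\Omega$ is grounded. By induction, the arguments
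avoiding $\Omega$ have exactly $E$ as their conclusions in $L$, and exactly
$V_\Omega$ as their ordinary last rules. If $V_\Omega$ is consistent, every
conflict in $V_\Omega\cup\{r\}$ contains $r$, and therefore:
\begin{quote}
$(\ast)$ $r\in\Defeat(\Omega)$ if and only if $r$ has an undercutter
$u\notin\Omega$ with $\alpha_u\in E$, or $r$ is ordinary, $\alpha_r\in E$ and
$V_\Omega$ refutes $r$.
\end{quote}

Let $\Omega$ be a fixed point. If $V_\Omega$ contained a conflict, a least
preferred member of it would belong to $\Defeat(\Omega)=\Omega$. So $V_\Omega$ is
consistent. By $(\ast)$ and downward induction on depth, an undercutter belongs
to $\Omega$ exactly if it is undercut in $E$. Hence $\Omega$ consists of the
rules undercut in $E$ and the refuted ordinary rules with antecedent in $E$. An
ordinary rule with antecedent in $E$ belongs to $\Omega$ exactly if it does not
belong to $V_\Omega$. So $V_\Omega$ is a generating set, and $\Omega$ has the
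stated form.

Conversely, let $V$ be a generating set and define $\Omega$ as stated.
Conditions 1 and 2 of Definition \ref{gendef} give $V_\Omega=V$. A consistent set
refutes none of its members, so $(\ast)$ and condition 3 give
$\Defeat(\Omega)=\Omega$.
\end{proof}

\noindent
\textbf{Proposition \ref{literal}.} \emph{If there is no odd loop among all
arguments, then no argument defeats a rule that occurs in an argument.}

\begin{proof}
If $r$ occurs in an argument, there is an argument $A_r=\{\langle A',r\rangle\}$.
An argument defeating $r$ has the form $\{\langle A,u\rangle\}$ or
$(A_\perp\setminus\{\langle A,r\rangle\})\cup A$, where $A$ is an argument for
$\alpha_u$ or $\alpha_r$ respectively. The set $A\cup A_r$ is an argument for the
same antecedent. Using it instead of $A$, we obtain an argument that both uses
and defeats $r$. This is a loop of length one.
\end{proof}

The proof of Theorem \ref{main} needs six lemmas. Until the end of that proof,
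$T$ has no critical loop. The notation $[S]$, consistency, and all notions of
Section 4 refer to $T$ and not to $T+\Phi$.

\begin{lemma}\label{basic}
\begin{enumerate}
\item[(a)] If $S$ is consistent and $[S]\vdash\alpha_x$, then $S$ contains a
support of $x$.
\item[(b)] Let $r\in O$ and $E,E'\subseteq L$. Suppose that, for every
undercutter $u$ above $r$, $\alpha_u\in E$ implies $\alpha_u\in E'$ if its depth
is even, and $\alpha_u\in E'$ implies $\alpha_u\in E$ if its depth is odd. If $r$
is not undercut in $E$, then it is not undercut in $E'$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), take a minimal subset that yields $\alpha_x$. For (b), use downward
induction on depth: an undercutter at even depth that is enabled in $E$ is
enabled in $E'$, and one at odd depth that is enabled in $E'$ is enabled in $E$.
\end{proof}

A \emph{guard of} $t$ is an ordinary rule that starts a chain which contains a
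negative arc and ends in $t$. Let $G(t)$ be the set of guards of $t$, and let $G$
be the set of all guards. Let $F$ be the set of ordinary rules from which a walk
of zero or more support arcs leads to a contender. Put $N=G\cup F$.

A set $Z\subseteq O$ is \emph{closed} if it contains every ordinary rule from
which a walk leads into $Z$. The following facts are immediate. The sets $G(t)$,
$G$ and $N$ are closed. A rule preferred to its rival $t$ is a guard of $t$. The
supports of a rule of $F$ lie in $F$, and the supports of an undercutter above a
rule of $F$ lie in $G$.

\begin{lemma}\label{structure}
\begin{enumerate}
\item[(a)] The rules that have a rival can be listed as $t_1,\dots,t_m$ so that
each guard of $t_i$ is preferred to $t_j$ for all $j\ge i$.
\item[(b)] Every guard is preferred to every conditional contender.
\item[(c)] Let $\Th(\Sigma)\subseteq E\subseteq E'$. A guard enabled in $E$ is
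enabled in $E'$. A rule of $F$ undercut in $E$ is undercut in $E'$.
\item[(d)] A guard that is a contender is enabled in every
$E\supseteq\Th(\Sigma)$ or in none.
\end{enumerate}
\end{lemma}

\begin{proof}
We first note:
\begin{quote}
$(\dagger)$ An even chain with a negative arc starts at an unconditional rule.
\end{quote}
Otherwise this chain alone would be a hidden loop.

Let $y\in G(t)$, and suppose that the chain witnessing this is even. Its first
arc is not a support arc, since the head of a support arc is conditional, and the
rest of the chain would contradict $(\dagger)$. As $y$ is ordinary, the first arc
is an overruling arc $y\to y'$. This arc is an odd chain, and so is the rest. If
the witnessing chain is odd, put $y'=y$. In both cases, $y$ starts an odd chain,
and an odd chain leads to $t$ from an ordinary rule $y'$ with $y\succeq y'$.

(a) Write $t\Rightarrow t'$ if an odd chain ending in $t'$ is exposed to $t$. A
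cycle of $\Rightarrow$ would give a hidden loop. So we can list the rules such
that $t_j\Rightarrow t_i$ implies $j<i$. For $y\in G(t_i)$ and $j\ge i$, the odd
chain from $y'$ to $t_i$ is not exposed to $t_j$. Hence $y\succeq y'\succ t_j$.

(b) Let $t$ be a conditional contender and $y$ a guard with $y\not\succ t$. An
odd chain starting at $y$ and the chain of length zero at $t$ form a hidden loop.
Contradiction.

(c) An undercutter at odd depth above a guard starts an even chain with a
negative arc. So does an undercutter at even depth above a rule of $F$. By
$(\dagger)$, these undercutters are unconditional. Now apply Lemma
\ref{basic}(b), with $E$ and $E'$ exchanged for the second claim.

(d) Such a rule is unconditional by (b), and both claims of (c) apply to it.
\end{proof}

A \emph{solution} for a closed set $Z$ is a set $P\subseteq Z$ that satisfies
Definition \ref{gendef} with $Z$ in place of $O$. The supports of all rules at
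any depth above a rule of $Z$ lie in $Z$. By Lemma \ref{basic}(a), for consistent
$Q$, a rule of $Z$ is therefore enabled in $\Th[Q]$ exactly if it is enabled in
$\Th[Q\cap Z]$. So when we enlarge a solution for $Z$ consistently by rules
outside $Z$, conditions 2 and 3 remain true for the rules of $Z$. The next three
lemmas use this without further mention.

\begin{lemma}\label{guards}
Let $Z\subseteq Z'$ be closed, with $Z'\setminus Z\subseteq G$. A solution $P$
for $Z$ can be enlarged to a solution for $Z'$ by adding rules of $Z'\setminus Z$
one at a time, each being enabled in $\Th[Q]$ for the set $Q$ to which it is
added.
\end{lemma}

\begin{proof}
Start with $Q=P$. A candidate is a rule of $Z'\setminus(Z\cup Q)$ that is enabled
in $\Th[Q]$ and consistent with $Q$. As long as there are candidates, add a
$\succ$-maximal one. The resulting set $P'$ is consistent and grounded, and the
added rules stay enabled by Lemma \ref{structure}(c).

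Let $y\in Z'\setminus(Z\cup P')$ be enabled in $\Th[P']$. Then $y$ is
inconsistent with $P'$. Take the first stage $Q$ that is inconsistent with $y$,
and a conflict $K\subseteq Q\cup\{y\}$. It contains $y$. Suppose that $y\succ s$
for some $s\in K$. There is an arc $y\to s$, so $s\notin Z$. Hence $s$ was added
at a stage that was still consistent with $y$. The guard $y$ is a contender, so
by Lemma \ref{structure}(d) it was a candidate at that stage. This contradicts
the choice of $s$. Therefore $P'$ refutes $y$.
\end{proof}

\begin{lemma}\label{core}
Let $P$ be a solution for a closed set $Z$ with $G\subseteq Z\subseteq N$. Call
$Q\subseteq N$ \emph{sound} if $Q\cap Z=P$, $Q$ is consistent and grounded, and
no rule of $Q\setminus P$ is undercut in $\Th[P]$. Then every maximal sound set
is a solution for $N$.
\end{lemma}

\begin{proof}
Let $Q$ be a maximal sound set and $r\in N\setminus Z$. Then $r\in F$, so the
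undercutters above $r$ have their supports in $Z$. Hence $r$ is undercut in
$\Th[Q]$ exactly if it is undercut in $\Th[P]$. This gives condition 2. If
$r\notin Q$ is enabled in $\Th[Q]$, then by maximality $Q\cup\{r\}$ contains a
conflict. Since $r$ is not a guard, it is preferred to none of its rivals. So $Q$
refutes $r$.
\end{proof}

For the next lemma, let $P$ be a solution for a closed set $Z$ with
$N\subseteq Z\ne O$. Choose a class $C\subseteq O\setminus Z$ of mutually
reachable ordinary rules such that $Z\cup C$ is closed. Since there is no odd
closed walk, $C$ splits into two sides $X$ and $Y$, one of them possibly empty,
such that a walk between rules of $C$ is even exactly if its ends are on the same
side.

A rule has \emph{type} $X$ if it lies at even depth, including $0$, above a rule
of $X$, or at odd depth above a rule of $Y$. Its supports then lie in $Z\cup X$.
Type $Y$ is defined symmetrically.

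Let $C'$ be the set of rules $r\in C$ for which $P\cup\{r\}$ is consistent. The
subsets of $C'$ form a lattice under the order
\[ W\sqsubseteq W' \iff W\cap X\subseteq W'\cap X \text{ and }
   W\cap Y\supseteq W'\cap Y. \]
Let $\Psi(W)$ be the least set $R\subseteq C'$ that contains every $r\in C'$
which is not undercut in $\Th[P\cup W]$ and satisfies $[P\cup R]\vdash\alpha_r$.

\begin{lemma}\label{rest}
The set $P\cup C'$ is consistent, and $P$ refutes every rule of $C\setminus C'$.
The map $\Psi$ is monotone for $\sqsubseteq$. For every fixed point $W$ of
$\Psi$, the set $P\cup W$ is a solution for $Z\cup C$.
\end{lemma}

\begin{proof}
A rule outside $N$ is not a contender. All its rivals are therefore preferred to
it, and they belong to $G$. This proves the first sentence.

Let $W\sqsubseteq W'$. By Lemma \ref{basic}(a), if the antecedent of a rule of
type $X$ lies in $\Th[P\cup W]$, then it lies in $\Th[P\cup W']$. For type $Y$
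the converse holds. By Lemma \ref{basic}(b), passing from $W$ to $W'$ can only
shrink the set of undercut rules in $X$, and only enlarge the set of undercut
rules in $Y$. Neither side supports the other, so the two sides of $R$ are built
independently. Hence $\Psi(W)\sqsubseteq\Psi(W')$.

If $W=\Psi(W)$, then $P\cup W$ is grounded, and $W$ is the set of rules of $C'$
enabled in $\Th[P\cup W]$. Any other enabled rule of $C$ lies outside $C'$ and is
refuted.
\end{proof}

A monotone map on a finite lattice has a least and a greatest fixed point, and
the least one lies below every $M$ with $\Psi(M)\sqsubseteq M$ (Tarski 1955).

\begin{lemma}\label{complete}
Let $P$ be a solution for a closed set $Z$ with $Z\subseteq N$ or
$N\subseteq Z$. Then $T$ has a generating set $V$ with $V\cap Z=P$.
\end{lemma}

\begin{proof}
If $Z\subseteq N$, pass to $Z\cup G$ by Lemma \ref{guards}, and then to $N$ by
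Lemma \ref{core}. From a closed set containing $N$, pass to $O$ by repeated use
of Lemma \ref{rest}.
\end{proof}

\noindent
\textbf{Theorem \ref{main}.} \emph{Let $T$ have finitely many rules, consistent
premises and no critical loop. Then $T$ has an extension, and for every
$\Phi\subseteq B$ the theories $T$ and $T+\Phi$ have the same extensions. In
particular, they satisfy the four closure properties.}

\begin{proof}
Lemma \ref{complete} with $Z=P=\emptyset$ gives a generating set. Let
$\Phi\subseteq B$. Every generating set $V$ of $T$ satisfies
$\Phi\subseteq\Th[V]$. So $\Sigma\cup\Phi$ is consistent. Additional premises
preserve groundedness and refutation, so $V$ is a generating set of $T+\Phi$. By
Proposition \ref{gen}, it determines the same extension in both theories.

It remains to show that a generating set $U$ of $T+\Phi$ is one of $T$. Fix a
grounding order of $U$ in $T+\Phi$, and put $E_U=\Th([U]\cup\Phi)$. For every
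generating set $V$ of $T$, the following facts hold.
\begin{enumerate}
\item[(F1)] If $S\subseteq U$ and $[S]\cup\Phi\vdash\psi$, then
$[V\cup S]\vdash\psi$.
\item[(F2)] If $y\in O\setminus U$ is enabled in $E_U$, then
$V\cup\{t\in U\mid y\not\succ t\}\cup\{y\}$ is inconsistent.
\item[(F3)] If $V\cap G\subseteq U$, $S\subseteq U$ and $S\cap F\subseteq V$,
then $V\cup S$ is consistent.
\end{enumerate}
The first two follow from $\Phi\subseteq\Th[V]$. For (F3), a conflict in
$V\cup S$ would contain some $t\in S\setminus V$ and some $s\in V\setminus U$.
Since $t\notin F$, the rule $t$ is not a contender. So $s\succ t$, and
$s\in V\cap G\subseteq U$. Contradiction.

\medskip\noindent
\emph{Step 1: there are a closed set $Z^\ast$ with
$G\subseteq Z^\ast\subseteq N$ and $Z^\ast\setminus G\subseteq U$, and a solution
$P^\ast\subseteq U$ for $Z^\ast$.}

Take the list $t_1,\dots,t_m$ of Lemma \ref{structure}(a), and let
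$Z_0=P_0=\emptyset$. At stage $i$, let $Z_i'=Z_{i-1}\cup G(t_i)$, and enlarge
$P_{i-1}$ to a solution $P_i'$ for $Z_i'$ by Lemma \ref{guards}. If $t_i$ is an
unconditional contender belonging to $U$, put $Z_i=Z_i'\cup\{t_i\}$ and
$P_i=P_i'\cup\{t_i\}$. Otherwise put $Z_i=Z_i'$ and $P_i=P_i'$. We show by
induction that $Z_i\subseteq N$ is closed, and that $P_i$ is a solution for $Z_i$
contained in $U$.

By Lemma \ref{complete}, there is a generating set $V$ with $V\cap Z_i'=P_i'$.
Suppose that $P_i'\not\subseteq U$, and let $y\in G(t_i)$ be the first added rule
outside $U$. It was enabled in $\Th[Q]$ for some $Q\subseteq U$. By Lemma
\ref{structure}(c), it is enabled in $E_U$. Since $y\in V$, (F2) gives a conflict
in $V\cup\{t\in U\mid y\not\succ t\}$. This conflict contains some
$t\in U\setminus V$ with $y\not\succ t$, and some $s\in V\setminus U$. By Lemma
\ref{structure}(a), $t=t_j$ with $j<i$. There are two possibilities.
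\begin{itemize}
\item The rule $t$ is a contender. Then it is unconditional by Lemma
\ref{structure}(b), so $t\in P_j\subseteq V$. Contradiction.
\item The rule $t$ is not a contender. Then $s\succ t$, so
$s\in G(t_j)\subseteq Z_{i-1}$. Hence $s\in V\cap Z_{i-1}=P_{i-1}\subseteq U$.
Contradiction.
\end{itemize}
Therefore $P_i'\subseteq U$.

Now suppose that $t_i$ is added. It is not in $Z_i'$, because each member of
$Z_i'$ is preferred to $t_i$ or occurs earlier in the list. No support arc enters
$t_i$, so every other ordinary rule with a walk to $t_i$ is a guard of $t_i$.
Hence $Z_i$ is closed. The set $P_i\subseteq U$ is consistent and grounded. The
rule $t_i\in F$ is not undercut in $E_U$, so by Lemma \ref{structure}(c) it is
not undercut in $\Th[P_i]$. Hence $P_i$ is a solution.

Every chain ends in a rule with a rival, so $G\subseteq Z_m$. Put $Z^\ast=Z_m$
and $P^\ast=P_m$.

\medskip\noindent
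\emph{Step 2: for every solution $P\subseteq U$ for $Z^\ast$, there is a
generating set $V$ of $T$ such that $V\cap Z^\ast=P$, $U\cap F\subseteq V$,
$V\cap N$ is a solution for $N$, and $V\cup U$ is consistent.}

Let $u_1,\dots,u_n$ be the members of $U\cap F$ in the grounding order of $U$.
With `sound' as in Lemma \ref{core}, we prove the following by induction on $k$.
\begin{quote}
Every sound set $Q$ for which $Q\cup\{u_1,\dots,u_k\}$ is consistent is contained
in a maximal sound set that contains $u_1,\dots,u_k$.
\end{quote}
The case $k=n$, $Q=P$, together with Lemmas \ref{core} and \ref{complete} and
(F3), gives Step 2.

The case $k=0$ is trivial. Let $k>0$. By induction there is a maximal sound set
$Q_1\supseteq Q\cup\{u_1,\dots,u_{k-1}\}$. We may assume that $u_k\notin Q_1$.
Take a generating set $V$ with $V\cap N=Q_1$, and let $S$ be the set of all
members of $U$ preceding $u_k$. By (F3) and (F1), $V\cup S$ is consistent and
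yields $\alpha_{u_k}$. So it contains a support of $u_k$. This support lies in
$(V\cup S)\cap F\subseteq Q_1$. Moreover, $u_k$ is not undercut in $\Th[P]$, by
Lemma \ref{structure}(c). It follows that $u_k\notin Z^\ast$. Otherwise $u_k$
would be enabled in $\Th[P]$ and consistent with $P$, and so it would belong
to $P$.

Let $H$ be the set of rules of $Q_1$ from which a walk of support arcs leads to
$u_k$. Each rule of $H$ has a support among its predecessors in a grounding order
of $Q_1$, and this support lies in $H$. So $H$ is grounded, and
$[H]\vdash\alpha_{u_k}$.

Suppose that $Q\cup H\cup\{u_1,\dots,u_k\}$ contains a conflict. This conflict
contains $u_k$, since $Q_1$ is consistent. It also contains some
$s\in H\setminus Q$, since $Q\cup\{u_1,\dots,u_k\}$ is consistent. Neither $s$
nor $u_k$ belongs to $Z^\ast$, so neither is a guard. Hence they are tied, and
the walk of support arcs from $s$ to $u_k$ is a plain loop. Contradiction.

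Therefore $Q\cup H\cup\{u_k\}$ is sound, and it is consistent with
$\{u_1,\dots,u_{k-1}\}$. A second application of the induction hypothesis, now to
this set, completes the induction.

\medskip\noindent
\emph{Step 3: $U\cap Z^\ast$ is a solution for $Z^\ast$.}

Take $V$ from Step 2 with $P=P^\ast$. Let $x$ be a rule whose supports all lie in
$Z^\ast$. By (F1) and Lemma \ref{basic}(a), for $S\subseteq U$,
\[ [S]\cup\Phi\vdash\alpha_x \quad\text{implies}\quad
   [P^\ast\cup(S\cap Z^\ast)]\vdash\alpha_x . \]
Hence $U\cap Z^\ast$ is grounded in $T$: list $P^\ast$ first, and then the other
rules in the order of $U$. Furthermore, for every such $x$,
\begin{equation}\label{transfer}
\alpha_x\in E_U \iff [U\cap Z^\ast]\vdash\alpha_x .
\end{equation}
So the same rules of $Z^\ast$ are enabled in $E_U$ and in $\Th[U\cap Z^\ast]$.
This gives condition 2.

Let $y\in Z^\ast\setminus U$ be enabled. It is a guard. If $y$ is a contender,
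it is enabled in $\Th[P^\ast]$ by Lemma \ref{structure}(d), and so it is refuted
by $P^\ast\subseteq U\cap Z^\ast$. If it is not, take a conflict in
$V\cup U\cup\{y\}$, which exists by (F2). This conflict contains $y$. Its other
members are preferred to $y$, so they lie in
$(V\cup U)\cap G\subseteq U\cap Z^\ast$. Again $U\cap Z^\ast$ refutes $y$.

\medskip\noindent
\emph{Step 4: $U\cap N$ is a solution for $N$.}

Take $V$ from Step 2 with $P=U\cap Z^\ast$. Since $N=Z^\ast\cup F$, we have
$U\cap N\subseteq V$. Suppose that $V\cap N\not\subseteq U$. Let $r$ be the first
rule of $(V\cap N)\setminus U$ in a grounding order of $V\cap N$. Then
$\alpha_r\in E_U$ and $r\in F$. The undercutters above $r$ have their supports in
$Z^\ast$. By \eqref{transfer}, their antecedents lie in $E_U$ exactly if they lie
in $\Th[V]$. So $r$ is enabled in $E_U$, and by (F2) the set $V\cup U$ is
inconsistent. Contradiction. Hence $U\cap N=V\cap N$, which is a solution.

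\medskip\noindent
\emph{Step 5: $U$ is a solution for $O$.}

Suppose that $P=U\cap Z$ is a solution for a closed set $Z$ with
$N\subseteq Z\ne O$. We use the notation of Lemma \ref{rest}, and put
$W=U\cap C\subseteq C'$. By Step 4 and induction, it suffices to show that
$P\cup W$ is a solution for $Z\cup C$.

For each fixed point $W^\ast$ of $\Psi$, Lemma \ref{complete} gives a generating
set $V$ with $V\cap(Z\cup C)=P\cup W^\ast$. By (F3), $V\cup U$ is consistent.
This has two consequences.
\begin{enumerate}
\item[(A)] If $r\in C'$ is enabled in $E_U$, then $r\in W$. Otherwise (F2) gives
a conflict in $V\cup U\cup\{r\}$ that contains $r$. Its other members are guards,
so they lie in $P$. This contradicts $r\in C'$.
\item[(B)] If $x$ has type $X$, $S\subseteq U$ and $[S]\cup\Phi\vdash\alpha_x$,
then $[P\cup((S\cup W^\ast)\cap X)]\vdash\alpha_x$. The same holds with $Y$ in
place of $X$. This follows from (F1) and Lemma \ref{basic}(a).
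\end{enumerate}
Let $W^0$ be the least fixed point of $\Psi$, and let
\[ M=(W\cap W^0\cap X)\cup((W\cup W^0)\cap Y) \]
be the meet of $W$ and $W^0$. By monotonicity, $\Psi(M)\sqsubseteq W^0$. We show
that also $\Psi(M)\sqsubseteq W$.

If the antecedent of a rule of type $X$ lies in $\Th[P\cup M]$, it lies in $E_U$,
because $P\cup(M\cap X)\subseteq U$. If the antecedent of a rule of type $Y$ lies
in $E_U$, it lies in $\Th[P\cup M]$, by (B). So by Lemma \ref{basic}(b), a rule
of $X$ that is not undercut in $\Th[P\cup M]$ is not undercut in $E_U$, and a rule
of $Y$ that is not undercut in $E_U$ is not undercut in $\Th[P\cup M]$.

Induction along the construction of $\Psi(M)$, using (A), now gives
$\Psi(M)\cap X\subseteq W$. Induction along the grounding order of $U$, using (B)
and $W^0\cap Y\subseteq\Psi(M)$, gives $W\cap Y\subseteq\Psi(M)$. Hence
$\Psi(M)\sqsubseteq W$, and so $\Psi(M)\sqsubseteq M$. It follows that
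$W^0\sqsubseteq M$, and in particular $W^0\cap X\subseteq W$. Exchanging $X$ and
$Y$, we obtain $W^1\cap Y\subseteq W$ for the greatest fixed point $W^1$.

Now apply (B) with $W^0$ for type $X$, and with $W^1$ for type $Y$. This shows
that $P\cup W$ is grounded in $T$: list $P$, then $W^0\cap X$, then $W^1\cap Y$,
and then the other rules of $W$ in the order of $U$. It also shows that the
antecedent of a rule of either type lies in $E_U$ exactly if it lies in
$\Th[P\cup W]$. So the same rules of $C$ are enabled in these two sets. In
particular, the rules of $W$ are enabled. By (A), an enabled rule of
$C\setminus W$ lies outside $C'$, and so $P$ refutes it. This completes Step 5.

\medskip
Hence $T$ and $T+\Phi$ have the same extensions. Applying this to $\Phi$ and to
$\Phi\cup\{\varphi\}$ gives Cut and Cautious Monotony for $T+\Phi$. Reflexivity
and Deduction hold because an extension contains all consequences of the
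premises.
\end{proof}

\noindent
\textbf{Theorem \ref{exact}.} \emph{For a theory $T$ with finitely many rules and
consistent premises, the following are equivalent: (1) $T$ has no critical loop;
(2) every unfolding has an extension and keeps the same extensions when beliefs
are added; (3) every unfolding has an extension and satisfies Cautious Monotony.}

\begin{proof}
The map $h$ of an unfolding preserves the three kinds of arcs, ties, contenders,
chains and exposure. So it maps critical loops to critical loops, and Theorem
\ref{main} shows that (1) implies (2). Clearly (2) implies (3). Given a critical
loop, we construct an unfolding for which (3) fails.

To \emph{copy} a walk, we introduce a new rule for each position. The copy of an
ordinary rule has a new atom as its consequent. The copy of an undercutter
undercuts the next copy. A copy entered by a support arc has the consequent of
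the preceding copy as its antecedent. A copy entered by a negative arc has the
antecedent $\top$. For each overruling arc, we make the two copies rivals by a
premise $\neg(p\wedge p')$, where $p$ and $p'$ are their consequents.

The map $h$ sends each copy to its original, and the preference order is defined
through $h$. In each case below, all premises have the form $\neg(p\wedge p')$.
So the conflicts are exactly the pairs named in the premises, and the support
arcs are exactly the copied ones. It follows that $h$ makes the new theory an
unfolding.

Given a generating set $V$, call a copy \emph{applied} if it belongs to $V$ or is
an undercutter enabled in $\Th[V]$. Consider a copied arc $s\to r$. It is the
only arc into $r$, so Definition \ref{gendef} gives:
\begin{quote}
$(\ddagger)$ If $r$ is applied, then either the arc is a support arc and $s$ is
applied, or the arc is negative and $s$ is not applied. The converse holds if $r$
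is not tied with any rule.
\end{quote}
In a walk that is not closed up, we call a position \emph{even} or \emph{odd}
according to the parity of the remainder of the walk.

\emph{An odd closed walk.} Copy it, identifying the first and the last position.
The copies are well defined because the walk contains an ordinary rule. There are
no ties. By $(\ddagger)$, the status of being applied changes an odd number of
times around the cycle. Hence there is no generating set.

\emph{An even walk with tied ends.} Copy it as $r_0,\dots,r_k$, where $k\ge1$,
and write $p_i$ for the consequent of an ordinary $r_i$. Give $r_0$ the
antecedent $\top$, and add the premise $\neg(p_0\wedge p_k)$. If the first arc is
a support arc, change the antecedent of $r_1$ to $\varphi=p_0\vee z$, with $z$ a
new atom. Otherwise the first arc is an overruling arc, and we put
$\varphi=\neg p_1$.

A generating set without $r_0$ must refute $r_0$, and so must contain $r_k$. This
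contradicts $(\ddagger)$, since the walk is even. Hence $p_0$ and $\varphi$ are
believed.

Add $\varphi$, and let $U$ consist of the ordinary copies at even positions,
except $r_0$. Make the consequents of $U$ and the atom $z$ true, and all other
atoms false. This satisfies the premises and $\varphi$. So $U$ is consistent in
the enlarged theory, and it yields the consequent of no other ordinary copy. Each
member of $U$ has as its antecedent $\top$, $\varphi$, or the consequent of its
predecessor, which is then in $U$. So $U$ is grounded.

The rule $r_0$ is refuted by $\{r_k\}$. The rule $r_1$ is enabled if its position
is even, and it is refuted by the new premise if its position is odd. By
induction along the walk, each later copy at an even position is enabled, and
each later copy at an odd position is either not enabled or is overruled by its
predecessor, which is in $U$. Hence $U$ is a generating set of the enlarged
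theory, and $p_0$ is no longer believed.

\emph{A hidden loop.} Copy its chains separately, and number them cyclically. If
chain $j$ is odd, give its first copy the antecedent $\top$, and let $\chi_j$ be
the negation of the consequent of that copy. If chain $j$ is even, give its first
copy a new atom $z_j$ as antecedent, and let $\chi_j=z_j$. This copy is
conditional, as is its original.

Let $t_j$ be the last copy of chain $j$, and let $q_j$ be its consequent. If the
chain ends with an overruling arc, let $s_j$ be the predecessor of $t_j$.
Otherwise $h(t_j)$ has a rival that is not preferred to it. Let $s_j$ then be an
additional copy of that rival, with antecedent $\top$ and a new atom as
consequent, and make $s_j$ a rival of $t_j$ by a premise.

In a generating set, the first copy of a chain is applied exactly if the chain is
odd. By $(\ddagger)$, exactly the copies at odd positions of the chains are
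applied. So $t_j$ is not applied, and $s_j$ is. Hence every $\neg q_j$ is
believed, and so is
\[ \varphi=\bigwedge_j\,(q_{j-1}\to\chi_j). \]

Add $\varphi$, and let $U$ consist of the ordinary copies at even positions of
the chains. Make the consequents of $U$ and the atoms $z_j$ true, and all other
atoms false. This satisfies the premises and $\varphi$. So $U$ is consistent in
the enlarged theory. It yields every $\chi_j$, and it yields the consequent of no
other ordinary copy.

A member of $U$ has the antecedent $\top$, or obtains its antecedent from the
preceding copy, which is in $U$. Here $t_{j-1}$ counts as preceding the first
copy of an even chain $j$. These dependencies cannot run around the whole loop,
because the loop contains a negative arc. So $U$ is grounded.

The first copy of an even chain is enabled. The first copy of an odd chain $j$ is
refuted by $\{t_{j-1}\}$, since it is not preferred to $t_{j-1}$. The later
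copies are handled by the same induction as in the previous case. An additional
copy $s_j$ is refuted by $\{t_j\}$. Hence $U$ is a generating set of the enlarged
theory, and $\neg q_j$ is no longer believed.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cases}]
In the first case there are no rivals, and hence no ties and no chains. In the
second case there are no negative arcs, so a critical loop could only be a walk
of support arcs between rivals.

In the third case every arc is an overruling arc. The first rule of a walk of
positive length is therefore preferred to its last rule, which excludes plain
loops. In a hidden loop, every chain would be odd. If chain $j$ runs from $y_j$
to $t_j$, then $y_j\succ t_j$ and $y_{j+1}\not\succ t_j$. In an interval order,
this gives $\{s\mid y_{j+1}\succ s\}\subsetneq\{s\mid y_j\succ s\}$ for every
$j$, which is impossible around a cycle.

An order that is not an interval order contains $r_1\succ s_1$ and
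$r_2\succ s_2$ with $r_1\not\succ s_2$ and $r_2\not\succ s_1$. By transitivity,
these four elements are distinct, and there are no further preferences among
them. Realize them as in Example \ref{twotwo}, and realize every other element as
a rule $a\leadsto b$ with its own new atom $b$. These further rules belong to all
generating sets, and Cautious Monotony fails as before.
\end{proof}

\section*{Appendix B}
To detect critical loops, create two nodes $(r,0)$ and $(r,1)$ for each rule $r$.
For $e\in\{0,1\}$, a support arc $s\to r$ gives an arc from $(s,e)$ to $(r,e)$,
and a negative arc gives a \emph{marked} arc from $(s,1-e)$ to $(r,e)$. There is
a plain loop exactly if some $(r,1)$ reaches $(r,0)$, or some $(s,0)$ reaches
$(r,0)$ with $s$ and $r$ tied. One search from each node decides this in time
$O(|D|^3)$.

Next, add a node $t^\ast$ for each rule $t$, together with the following arcs:
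\begin{itemize}
\item from $(t,0)$ to $t^\ast$, if $t$ is a contender;
\item a marked arc from $(s,1)$ to $t^\ast$, for each overruling arc $s\to t$;
\item from $t^\ast$ to $(r,0)$, if $r$ is conditional;
\item from $t^\ast$ to $(r,1)$, if $r$ is ordinary and $r\not\succ t$.
\end{itemize}
The walks from $t^\ast$ to the next starred node are the chains exposed to $t$.
So there is a hidden loop exactly if some strongly connected component contains
a starred node and both ends of a marked arc. This can be decided in time
$O(|D|^2)$.

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\small
\item Benferhat, S., C. Cayrol, D. Dubois, J. Lang, and H. Prade. 1993.
Inconsistency management and prioritized syntax-based entailment. In
\emph{Proceedings of IJCAI-93}.
\item Brewka, G. 1989. Preferred subtheories: an extended logical framework for
default reasoning. In \emph{Proceedings of IJCAI-89}.
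\item Brewka, G. 1991. Cumulative default logic: in defense of nonmonotonic
inference rules. \emph{Artificial Intelligence} 50.
\item \v{C}yras, K., and F. Toni. 2015. Non-monotonic inference properties for
assumption-based argumentation. In \emph{Proceedings of TAFA 2015}.
\item \v{C}yras, K., and F. Toni. 2016. Properties of ABA$^+$ for non-monotonic
reasoning. arXiv:1603.08714.
\item Dix, J. 1992. Default theories of Poole-type and a method for constructing
cumulative versions of default logic. In \emph{Proceedings of ECAI-92}.
\item Duchet, P. 1980. Graphes noyau-parfaits. \emph{Annals of Discrete
Mathematics} 9.
\item Dung, P. M. 1992. On the relations between stable and well-founded
semantics of logic programs. \emph{Theoretical Computer Science} 105.
\item Dung, P. M. 1995. On the acceptability of arguments and its fundamental
role in nonmonotonic reasoning, logic programming and $n$-person games.
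\emph{Artificial Intelligence} 77.
\item Fages, F. 1994. Consistency of Clark's completion and existence of stable
models. \emph{Journal of Methods of Logic in Computer Science} 1.
\item Fishburn, P. C. 1970. Intransitive indifference with unequal indifference
intervals. \emph{Journal of Mathematical Psychology} 7.
\item Gabbay, D. 1985. Theoretical foundations for non-monotonic reasoning in
expert systems. In \emph{Logics and Models of Concurrent Systems}. Springer.
\item Giordano, L., and A. Martelli. 1994. On cumulative default logics.
\emph{Artificial Intelligence} 66.
\item Kraus, S., D. Lehmann, and M. Magidor. 1990. Nonmonotonic reasoning,
preferential models and cumulative logics. \emph{Artificial Intelligence} 44.
\item Lifschitz, V., and H. Turner. 1994. Splitting a logic program. In
\emph{Proceedings of ICLP-94}.
\item Makinson, D. 1989. General theory of cumulative inference. In
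\emph{Non-Monotonic Reasoning}, LNAI 346. Springer.
\item Makinson, D. 1994. General patterns in nonmonotonic reasoning. In
\emph{Handbook of Logic in Artificial Intelligence and Logic Programming},
vol.~3. Oxford University Press.
\item Pollock, J. L. 1987. Defeasible reasoning. \emph{Cognitive Science} 11.
\item Reiter, R. 1980. A logic for default reasoning. \emph{Artificial
Intelligence} 13.
\item Roos, N. 2000. On resolving conflicts between arguments.
\emph{Computational Intelligence} 16.
\item Roos, N. 2022. On resolving conflicts between arguments, revised version.
arXiv:2209.09838.
\item Staworko, S., J. Chomicki, and J. Marcinkowski. 2012. Prioritized repairing
and consistent query answering in relational databases. \emph{Annals of
Mathematics and Artificial Intelligence} 64.
\item Tarski, A. 1955. A lattice-theoretical fixpoint theorem and its
applications. \emph{Pacific Journal of Mathematics} 5.
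\item Turner, H. 2001. Order-consistent programs are cautiously monotonic.
\emph{Theory and Practice of Logic Programming} 1. arXiv:cs/0011042.
\end{list}

\end{document}
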